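\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\conv}{\textup{conv}}

\title{On sums of distinct binary vectors: a counting proof of Angulo's extended formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo showed that the convex hull of all sums of $k$ distinct vectors in $\{0,1\}^m$ has an extended formulation of size $\mathcal O(k^2m)$, and used it to model stochastic programs with $2^m$ scenarios. We give a short proof by counting groups of equal rows in a binary matrix. It needs no dynamic program, no duality and no integrality theorem. A separate argument reduces the size to $\mathcal O(k^2+km)$.
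\end{abstract}

\section{Introduction}

A stochastic program can have far too many scenarios to list and still have a short description. Angulo \cite{angulo} studies an uncertain constraint $a^\top x\geq b$ with one scenario $a=\bar a+Az$ for each $z\in\{0,1\}^m$. As in \cite{roos}, the constraint may fail in up to $k-1$ scenarios. If $\sigma_k(x)$ is the total of the $k$ lowest scenario values $a^\top x$, this requirement is $\sigma_k(x)-\sigma_{k-1}(x)\geq b$, and $\sigma_k(x)\geq kb$ is a convex restriction of it. Both are governed by the set
$$Y_{k,m}:=\{z_1+\cdots+z_k:\ z_1,\ldots,z_k\in\{0,1\}^m\ \textrm{pairwise distinct}\},$$
because $\sigma_k(x)=k\bar a^\top x+\min\{x^\top Ay:\ y\in Y_{k,m}\}$. In \cite{angulo} the summands are listed in lexicographic order, which gives the same set.

The main theorem of \cite{angulo} is an extended formulation of size $\mathcal O(k^2m)$ for $\conv(Y_{k,m})$. Its proof has three stages:
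\begin{itemize}
\item A dynamic program for linear optimization over $Y_{k,m}$ is derived, along with its boundary cases.
\item The recursion is written as a linear program (LP) and dualized.
\item The dual is read as a flow problem on a hypergraph, and reference sets are assigned to its states in order to apply the integrality theorem of Martin, Rardin and Campbell \cite{mrc}.
\end{itemize}
Other general results also turn such a recursion into a formulation, for instance the theory of Leontief flows \cite{jmrw} or the polarity argument of Hertrich and Loho \cite[Section~3]{hl}. These routes still need the recursion, followed by a theorem that leads from optimal values back to the polytope.

We work with the points of the polytope directly. Our contributions are the following:
\begin{itemize}
\item We write the formulation as one counting identity, and prove it correct by assembling binary matrices from any rational solution. The only polyhedral fact used is that a bounded rational polyhedron is the convex hull of its vertices, which are rational.
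\item We observe that the same argument describes $Y_{k,m}$ itself. Independently, we show that $\conv(Y_{k,m})$ has a formulation of size $\mathcal O(k^2+km)$.
\end{itemize}

Section~\ref{approach} introduces the objects to be counted, and Section~\ref{formulation} proves the theorem. The two further results, on which that proof does not depend, are in Section~\ref{extensions}. Section~\ref{conclusions} closes with a question.

\section{The approach}\label{approach}

Take a binary matrix with $k$ rows and group together the rows that are equal. We call the groups \emph{blocks}. A matrix with no columns has a single block of size $k$, and a matrix has distinct rows exactly when all its blocks have size $1$.

Now append a column. A block that receives $i$ zeros and $j$ ones undergoes an \emph{$(i,j)$--split}: it had size $i+j$, and it is replaced by blocks of sizes $i$ and $j$, an empty block being discarded. The split adds $j$ to the sum of the new column.

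\begin{example}\label{square}
Consider the matrix with rows $00,01,10,11$. Its first column performs one $(2,2)$--split, and its second column performs two $(1,1)$--splits.
\end{example}

How a block can be split depends only on its size. We may therefore pool the blocks of many matrices and record just how many there are of each size. This is what lets us read fractional counts as averages.

Splitting groups of equal rows is also the basis of the recursion in \cite{angulo}. Clearing denominators and then decomposing is a classical device in polyhedral combinatorics (see \cite{bt}), and rebuilding a derivation from the number of uses of each rule is familiar for context--free grammars \cite{esparza}.

\section{A polynomial formulation}\label{formulation}

\subsection{Representing $\conv(Y_{k,m})$}

Formulations of size $\mathcal O(k^3m)$ follow from those for lexicographically ordered matrices \cite{kl,loos}. Angulo saves a factor of $k$ by keeping only the column sums. Up to notation and the treatment of the boundary, the system below is the one in \cite{angulo}; the proof is what differs.

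Let $k,m\geq1$, let $e_1,\ldots,e_k$ be the unit vectors of $\RR^k$, and put $e_0:=0$. Let $T:=\{(i,j)\in\ZZ_+^2:\ 1\leq i+j\leq k\}$. Besides $y\in\RR^m$, we use variables $h^0,\ldots,h^m\in\RR^k_+$ to count blocks and $r^1,\ldots,r^m\in\RR^T_+$ to count splits:
\begin{subequations}\label{sys}
\begin{gather}
(h^{t-1},\ h^t,\ y_t)=\sum_{(i,j)\in T}r^t_{ij}\,(e_{i+j},\ e_i+e_j,\ j)\qquad 1\leq t\leq m,\label{split}\\
h^0=e_k,\qquad h^m=ke_1.\label{ends}
\end{gather}
\end{subequations}

\begin{theorem}[{\cite[Theorem~1]{angulo}}]\label{main}
For all $k,m\geq1$, the set $\conv(Y_{k,m})$ is the projection onto $y$ of a system $Ey+Fw=g,\ w\geq0$ with $\mathcal O(k^2m)$ variables and constraints.
\end{theorem}

\begin{proof}
With $w:=(h,r)$, system \eqref{sys} has the required form and size, since $|T|=k(k+3)/2$.

Let $y\in Y_{k,m}$ be the sum of the rows of a $k\times m$ binary matrix with distinct rows. Let $h^t_s$ be the number of blocks of size $s$ in the matrix formed by its first $t$ columns, and let $r^t_{ij}$ be the number of $(i,j)$--splits performed by column $t$. The three components of \eqref{split} count the blocks before column $t$, the blocks after it, and the ones in it, so \eqref{split} holds. So does \eqref{ends}, as the rows are distinct. The projection is convex, and hence contains $\conv(Y_{k,m})$.

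Conversely, let $(y,h,r)$ be a rational solution, and choose an integer $N\geq1$ such that $Nr$ is integral. Start from $N$ matrices with $k$ rows and no columns. At step $t=1,\ldots,m$ we append a column to each, so that afterwards
\begin{center}
\emph{the $N$ matrices together have $Nh^t_s$ blocks of size $s$, for every $s$.}
\end{center}
For $t=0$ this holds because $h^0=e_k$. Before step $t$, the first component of \eqref{split} shows that there are $Nh^{t-1}_s=\sum_{i+j=s}Nr^t_{ij}$ blocks of size $s$. We can thus label every block with a pair $(i,j)$ adding up to its size, using each pair exactly $Nr^t_{ij}$ times. In the new column, give a block labeled $(i,j)$ any $i$ zeros and $j$ ones. By the other two components of \eqref{split}, there are now $Nh^t_s$ blocks of size $s$, and the new columns contain $Ny_t$ ones in total. At the end, $h^m=ke_1$ says that all blocks have size $1$, so each matrix has distinct rows. Hence $y$ is the average of $N$ points of $Y_{k,m}$.

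Finally, \eqref{split} gives $\sum_s sh^{t-1}_s=\sum_{(i,j)\in T}(i+j)r^t_{ij}=\sum_s sh^t_s$, so all these sums equal $k$. The solution set is therefore bounded, and it is the convex hull of its rational vertices. These project into $\conv(Y_{k,m})$, so every solution does.
\end{proof}

No case is excluded: if $k>2^m$, the proof shows that \eqref{sys} is infeasible.

The counts need not be binary. For $k=4$ and $m=2$, the only solution is that of Example~\ref{square}, with $r^2_{11}=2$. The same value is forced in the system of \cite{angulo}, so the intermediate claim made there that all vertices are binary is too strong. (The reference sets chosen there for states of the same stage are nested, whereas \cite{mrc} asks for disjoint ones.) The theorem is unaffected, and the proof above needs no such condition.

\subsection{Representing $\sigma_k(x)$}

The application now goes as in \cite{angulo}. For $k\leq2^m$, Theorem~\ref{main} expresses $\sigma_k(x)-k\bar a^\top x$ as the value of an LP over \eqref{sys}. Passing to its dual, $\sigma_k(x)\geq kb$ holds if and only if some $\pi$ satisfies
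$$E^\top\pi=A^\top x,\qquad F^\top\pi\leq0,\qquad g^\top\pi\geq k(b-\bar a^\top x).$$

\section{Extensions}\label{extensions}

\subsection{Integral solutions}

The exact model in \cite{angulo} also contains the discrete constraint $y\in Y_{k-1,m}$. Constraints of this kind are covered by the same system.

\begin{proposition}
A vector $y$ lies in $Y_{k,m}$ if and only if \eqref{sys} has a solution $(y,h,r)$ with $r$ integral.
\end{proposition}

\begin{proof}
The counts of a matrix are integers. For the converse, take $N=1$ in the proof of Theorem~\ref{main}.
\end{proof}

\subsection{A smaller formulation}

Up to the symmetries of the cube, only $\mathcal O(k^2)$ binary vectors can be among the $k$ cheapest for a generic cost. This leads to a better bound, which we have not seen stated before. We restore the symmetries with the reflection relations of Kaibel and Pashkovich \cite{kp}, which generalize a construction of Goemans \cite{goemans}. Comparing subsets by shifting their elements is classical \cite{proctor} and is used to list smallest subset sums \cite{gb}. The estimate of $|C|$ below is a crude form of Kalm\'ar's count of ordered factorizations \cite{kalmar}.

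\begin{proposition}\label{small}
The polytope $K:=\conv(Y_{k,m})$ has an extended formulation with $\mathcal O(k^2+km)$ variables and constraints.
\end{proposition}

\begin{proof}
If $z\in\{0,1\}^m$ has its ones at positions $t_1<\cdots<t_p$, let $\rho(z):=\prod_{i=1}^p(t_i-t_{i-1}+1)$, where $t_0:=0$. Let $C:=\{z:\ \rho(z)\leq k\}$. The factors are at least $2$ and their sequence determines $z$. As $\sum_{s\geq2}s^{-2}<2/3$, we get
$$|C|\leq\sum_z\frac{k^2}{\rho(z)^2}\leq k^2\sum_{p\geq0}\Big(\sum_{s\geq2}s^{-2}\Big)^p\leq3k^2.$$
Let $R:=\{\sum_{z\in C}\lambda_zz:\ \lambda\in[0,1]^C,\ \sum_z\lambda_z=k\}$. The admissible $\lambda$ form a polytope with binary vertices, so $R\subseteq K$.

Both $Y_{k,m}$ and $K$ are invariant under the \emph{flip} $y_t\mapsto k-y_t$ and under the \emph{swap} of $y_t$ and $y_{t+1}$. Let $\tau_1,\ldots,\tau_L$ consist of the $m$ flips, followed by $k$ rounds of the swaps at $t=m-1,\ldots,1$. We require $y^0=y$, $y^L\in R$ and, for $1\leq l\leq L$,
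\begin{align*}
&y^l_t\leq y^{l-1}_t\leq k-y^l_t&&\textrm{if $\tau_l$ is the flip at $t$},\\
&y^l_{t+1}\leq y^{l-1}_t\leq y^l_t,\quad y^{l-1}_t+y^{l-1}_{t+1}=y^l_t+y^l_{t+1}&&\textrm{if $\tau_l$ is the swap at $t$}.
\end{align*}
In all other coordinates, $y^{l-1}$ and $y^l$ share their variables. The total size is $\mathcal O(|C|+L)=\mathcal O(k^2+km)$. The constraints place $y^{l-1}$ on the segment from $y^l$ to $\tau_l(y^l)$, so $y^L\in K$ implies $y\in K$.

It remains to lift each vertex $y$ of $K$. Choose a cost $d$ that is minimized over $K$ at $y$, with $|d_1|,\ldots,|d_m|$ nonzero and distinct, and go through $\tau_1,\ldots,\tau_L$. At a flip with $d_t<0$, negate $d_t$ and flip the current point. At a swap with $d_t>d_{t+1}$, swap both the cost and the point. Otherwise do nothing. The point $y^l\in Y_{k,m}$ obtained after step $l$ minimizes the current cost. Comparing it with $\tau_l(y^l)$ gives $y^l_t\leq k-y^l_t$ or $y^l_{t+1}\leq y^l_t$, respectively, so the constraints of step $l$ hold.

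The swaps perform $k$ passes of bubble sort. Hence the final cost is positive, with $d_s<d_t$ whenever $s<t$ and $s\leq k$. Write $y^L$ as a sum of $k$ distinct binary vectors, and let $z$ be one of them. Fewer than $k$ binary vectors are strictly cheaper than $z$, or else an unused one could replace it. So $z$ has no one beyond position $k$, since the first $k$ unit vectors would then be cheaper. For each $i$ independently, delete the one at $t_i$ or place it anywhere in $\{t_{i-1}+1,\ldots,t_i\}$. This yields $\rho(z)$ distinct vectors, all strictly cheaper than $z$ except $z$ itself. Thus $\rho(z)\leq k$ for every summand, and $y^L\in R$.
\end{proof}

\section{Concluding remarks}\label{conclusions}

Angulo's formulation is exact because its variables count blocks and splits, and any consistent counts can be realized one column at a time once denominators are cleared. Proposition~\ref{small} shows that the size $\mathcal O(k^2m)$ is not best possible. We have not compared the two formulations computationally, and we do not know whether a size nearly linear in $k+m$ can be attained.

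\end{document}
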